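# Beyond the Breakdown Point r/q: Iterated M-Functionals of Scatter and Subspace Recovery from Large Samples in General Position

Claude

*Autonomous unpublished manuscript*

Running title: *Iterated M-Functionals of Scatter*

ABSTRACT. At smooth distributions on $\mathbb{R}^q$, Tyler's M-functional of scatter has breakdown point $r/q$ if the contamination stays away from subspaces of dimension less than $r$. The same ratio has been regarded as the computational limit for recovering a subspace of codimension $r$. It is shown that this limit can be passed for large samples in general position. One weights the data by their squared cosines with a single observation and then computes the M-functional again. With $\ell$ such stages, the restricted breakdown point at smooth distributions becomes $\min\{1/2,\,1-(1-r/q)^\ell\}$. Under unrestricted contamination, this is the exact level at which $r$ eigenvalues can diverge.

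For fixed $\epsilon<1/2$ and $\rho>0$, this yields an affine equivariant estimate, computable in polynomial time, with the following property. At every sample in general position whose size exceeds a polynomial in $q$ of degree $O(1/\rho)$, replacing a fraction $\epsilon$ of the data makes no eigenvalue implode and fewer than $\rho q$ explode. Likewise, for fixed $\ell$, a $d$-dimensional subspace can be recovered in polynomial time from $n>q^\ell$ points, otherwise in general position, once it contains more than a fraction $(d/q)^\ell$ of them.

Keywords and phrases: breakdown, coplanar contamination, general position, M-functionals, polynomial time, robust subspace recovery, scatter matrix, tilting.

## 1 Introduction

Affine equivariant estimates of scatter have long presented a choice between robustness and feasibility. The M-estimates of Maronna (1976) and Tyler (1987) are easy to compute, but in dimension $q$ their breakdown points are at most $1/q$. The estimates of Rousseeuw (1985) and Davies (1987) have breakdown points near $1/2$, but no algorithm polynomial in $q$ is known for them. The minimum covariance determinant problem is in fact NP-hard, see Bernholt & Fischer (2004).

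Following Tyler (1986), Dümbgen & Tyler (2005) identified the cause of breakdown for Tyler's M-functional. It fails only through contamination near proper subspaces. If subspaces of dimension less than $r$ are excluded, its breakdown point at smooth distributions rises to $r/q$. Their result raises the question whether any feasible equivariant estimate can do substantially better than $r/q$.

The same ratio governs robust subspace recovery, where one seeks a subspace of dimension $d=q-r$ containing many of the observations. For points otherwise in general position, Hardt & Moitra (2013) find the subspace in polynomial time if the fraction of outliers is below $r/q$. Zhang (2016) shows that Tyler's estimate finds it in the same range. Hardt & Moitra also prove that the problem is small-set-expansion hard beyond this threshold, and they present this as evidence that the threshold is optimal.

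Methods which go further rely on a model for the data. Bhaskara, Chen, Perreault & Vijayaraghavan (2019) reach inlier fractions of about $(d/q)^\ell$ when the points have been randomly perturbed. Raghavendra & Yau (2020) and Bakshi & Kothari (2021) assume that the inliers are normal or satisfy certifiable analytic conditions. Distributional assumptions also underlie the efficient covariance estimates of Diakonikolas et al. (2019).

In this paper we show that general position alone suffices to pass $r/q$, provided the sample is polynomially large. The hard instances of Hardt & Moitra are not in general position, so there is no conflict with their theorem. Our method is to standardize the data by Tyler's matrix, select one observation, weight all observations by their squared cosines with it, and start again. Each time the M-functional breaks down in $r$ directions, a suitable choice of the observation multiplies the proportion of good data by about $(1-r/q)^{-1}$ or more. Since a proportion cannot exceed one, this can happen only a few times.

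In section 2 we turn this observation into a linear equivariant functional with $\ell$ stages and determine its exact breakdown points at smooth distributions. For $r\ge\rho q$, the value $1/2$ is reached after $\lceil\rho^{-1}\log2\rceil$ stages, whatever the dimension. We then treat general distributions and obtain a polynomial time estimate for samples of size at least a multiple of $q^\ell$. Section 3 covers unknown location. In section 4 we prove the results on subspace recovery, including an approximate version for completely arbitrary outliers, and we discuss the limitations of the method.

Several ingredients have precedents. Rahmani & Atia (2017) use inner products between normalized observations to rank inliers. Reweighting by squared linear forms is used by Barak, Kothari & Steurer (2017) to round semidefinite programs. Diakonikolas, Kane & Tzamos (2021) split off heavy subspaces so that the parts of a sample can be standardized. To our knowledge, the alternation of reweighting with a fresh standardization, which is what exploits general position, is new.

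The longer proofs are collected in an appendix.

## 2 The iterated M-functional of scatter

Let $q\ge2$. Write $\mathbb{M}^+$ for the positive definite $q\times q$ matrices, $\lambda_1\ge\dots\ge\lambda_q$ for ordered eigenvalues, and $\mathcal{V}$ for the linear subspaces $V$ of $\mathbb{R}^q$ with $1\le\dim(V)<q$. For $M\in\mathbb{M}^+$ and $x\ne0$, put $u_M(x):=M^{-1/2}x/\|M^{-1/2}x\|$. For a distribution $Q$ with $Q\{0\}=0$, Tyler's equation reads

$$q\,E_Q\big(u_M(\boldsymbol{x})\,u_M(\boldsymbol{x})^\top\big)=I. \tag{1}$$

We call $Q$ *stable* if $Q\{0\}=0$ and $Q(V)<\dim(V)/q$ for all $V\in\mathcal{V}$. We call it *smooth* if $Q(V)=0$ for all $V\in\mathcal{V}$. The following facts are due to Kent & Tyler (1988) and Dümbgen (1998); see Propositions 1 and 2 of Dümbgen & Tyler (2005).

**Proposition 1** *For stable $Q$, equation (1) has exactly one solution $M\in\mathbb{M}^+$ with $\det(M)=1$. On the set of stable distributions, this solution is weakly continuous in $Q$.*

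For nonzero vectors $x$ and $p$ define

$$K_M(x,p):=q\,\big(u_M(x)^\top u_M(p)\big)^2=\frac{q\,(x^\top M^{-1}p)^2}{x^\top M^{-1}x\;\,p^\top M^{-1}p}\in[0,q].$$

If $M$ solves (1), then $K_M(\cdot,p)$ is a probability density with respect to $Q$ for every $p\ne0$. We call the resulting distribution the *tilt* of $Q$ at the *pivot* $p$. All our results rest on the next inequality.

**Proposition 2** *Let $M$ solve (1), let $\nu\le Q$ be a measure, and let $G$ be an orthogonal projection of rank $d\ge1$. Put $s:=\int\|Gu_M\|^2\,d\nu$. Then*

$$s\le\frac dq\qquad\text{and}\qquad\iint K_M(x,p)\,\nu(dx)\,\nu(dp)\ge\frac qd\,s^2 .$$

To prove it, let $S:=\int u_Mu_M^\top\,d\nu$, so that $s=\operatorname{trace}(GS)$. The first claim follows from $S\preceq I/q$. The double integral equals $q\operatorname{trace}(S^2)$, and $s^2\le d\operatorname{trace}(S^2)$ by the Cauchy–Schwarz inequality.

Think of $\nu$ as the good part of $Q$, with mass $a$. If $r$ eigenvalues of $M$ are much larger than the smallest one, standardization flattens the good data onto a subspace of dimension $d=q-r$, so $s$ is close to $a$. On average over good pivots, the good part of the tilt then has mass about $aq/d$ or more.

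A tilt need not be stable, so we first remove any subspaces which are too heavy. For a finite measure $R$, call a nonzero subspace $V\subseteq\mathbb{R}^q$ *densest* if it maximizes $R(V)/\dim(V)$. The whole space is allowed here. To *trim* a distribution, let $R$ be its restriction to $\mathbb{R}^q\setminus\{0\}$. As long as $R$ has mass greater than $1/2$ and has a proper densest subspace, delete from $R$ all densest subspaces which are minimal under inclusion. This ends after finitely many rounds, by Lemma 9. If the remaining mass is at most $1/2$, trimming *fails*. Otherwise its result is $R/R(\mathbb{R}^q)$, which is stable. Stable distributions are left unchanged.

Now let $Q$ be any distribution, and let $Q_0$ be the result of trimming it. Given $Q_j$, carry out three steps.

1. Let $M_j$ solve (1) for $Q_j$.
2. Draw a pivot $\boldsymbol{p}_j$ from $Q_j$.
3. Tilt $Q_j$ at $\boldsymbol{p}_j$, and trim the tilt to obtain $Q_{j+1}$.

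Let $\Gamma_j$ be the positive multiple of $M_j^{-1}$ satisfying

$$E_Q\,\chi(\boldsymbol{x}^\top\Gamma_j\boldsymbol{x})=1/2,\qquad\text{where }\chi(s):=s/(1+s). \tag{2}$$

Equation (2) refers to the original distribution $Q$. If the trimming which should produce $Q_j$ fails, put $\Gamma_i:=0$ for all $i\ge j$. For an integer $\ell\ge1$, define

$$\Omega_\ell(Q):=\frac1\ell\sum_{j=0}^{\ell-1}E\,\Gamma_j,\qquad\Sigma_\ell(Q):=\Omega_\ell(Q)^{-1}. \tag{3}$$

The expectation is over the pivots, and we set $\Omega_\ell(Q):=0$ if it does not exist. A zero eigenvalue of $\Omega_\ell$ counts as an infinite eigenvalue of $\Sigma_\ell$. Every step commutes with nonsingular linear maps, so $\Sigma_\ell$ is linear equivariant. At stable distributions, $\Sigma_1$ is Tyler's matrix multiplied by an M-functional of scale.

We use two notions of breakdown, each for $1\le r<q$. First, let $\epsilon_{\ell,r}(P)$ be the infimum of those $\epsilon$ for which $\lambda_r(\Sigma_\ell(Q))$ or $1/\lambda_q(\Sigma_\ell(Q))$ is unbounded over

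$$Q=(1-\epsilon)P+\epsilon H,\qquad H\text{ arbitrary}.$$

Below this level no eigenvalue implodes, and fewer than $r$ explode. The case $r=1$ gives the ordinary breakdown point.

The second notion is that of Dümbgen & Tyler (2005). Let $\Pi H$ be the distribution of $\boldsymbol{x}/\|\boldsymbol{x}\|$ given $\boldsymbol{x}\ne0$, where $\boldsymbol{x}\sim H$. By $\mathcal{H}_r$ we denote any family such that each distribution in the weak closure of $\{\Pi H:H\in\mathcal{H}_r\}$ vanishes on all subspaces of dimension less than $r$. Let $\epsilon_\ell(P\mid\mathcal{H}_r)$ be the infimum of those $\epsilon$ for which $\lambda_1(\Sigma_\ell(Q))$ or $1/\lambda_q(\Sigma_\ell(Q))$ is unbounded as $H$ ranges over $\mathcal{H}_r$. Finally, put

$$\beta_{\ell,r}:=\min\Big\{\frac12,\;1-\Big(1-\frac rq\Big)^{\ell}\Big\}.$$

**Theorem 3** *Let $P$ be smooth, $\ell\ge1$ and $1\le r<q$. Then*

*(a) $\epsilon_{\ell,r}(P)=\beta_{\ell,r}$.*

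*(b) $\epsilon_\ell(P\mid\mathcal{H}_r)\ge\beta_{\ell,r}$ for every family $\mathcal{H}_r$, with equality for a suitable such family.*

For $\ell=1$, part (b) is the result of Dümbgen & Tyler (2005) with a scale attached. If $r=q/10$, for example, one stage gives $0.1$, two stages give $0.19$, and seven stages give $1/2$.

Part (a) places no restriction on the contamination. It says that, below the level $\beta_{\ell,r}$, the ellipsoid $\{x:x^\top\Sigma_\ell(Q)^{-1}x\le1\}$ contains a fixed ball and stays within a fixed distance of some subspace of dimension less than $r$. Outliers far from that one subspace therefore cannot be masked.

**Proposition 4** *The functional $\Sigma_\ell$ is weakly continuous at every smooth $P$. If $P$ is smooth and elliptically symmetric about the origin, then $\Sigma_\ell(P)$ is proportional to its shape matrix.*

In particular, the empirical version is strongly consistent at smooth distributions.

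### 2.1 *General distributions.*

The distance of $P$ from smoothness can be measured by

$$\kappa(P):=\sup_{V\in\mathcal{V}}\frac{q\,P(V)}{\dim(V)}.$$

Let $\mathcal{T}(P,\epsilon)$ be the set of all $Q$ with $\sup_B|Q(B)-P(B)|\le\epsilon$. It contains the contamination neighborhood of $P$, and it also covers the replacement of observations in a sample.

**Theorem 5** *Let $\ell\ge1$, $1\le r<q$, $\gamma>0$ and $0\le\epsilon\le\beta_{\ell,r}-\gamma$. Suppose that*

$$\kappa(P)\le\frac{\gamma}{36\,\ell\,(3q)^{\ell-1}}. \tag{4}$$

*(a) On $\mathcal{T}(P,\epsilon)$, the matrix $\Sigma_\ell(Q)$ belongs to $\mathbb{M}^+$, and both $\lambda_r(\Sigma_\ell(Q))$ and $1/\lambda_q(\Sigma_\ell(Q))$ are bounded.*

*(b) Let $\mathcal{Q}\subset\mathcal{T}(P,\epsilon)$ be such that each $\widetilde Q$ in the weak closure of $\{\Pi Q:Q\in\mathcal{Q}\}$ satisfies*

$$\widetilde Q(V)<(3q)^{-\ell}\dim(V)\quad\text{for all }V\in\mathcal{V}\text{ with }\dim(V)<r. \tag{5}$$

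*Then $\lambda_1(\Sigma_\ell(Q))$ is bounded on $\mathcal{Q}$ as well.*

*(c) Replace the expectation in (3) by an average over $N$ independent runs, and put $p_*:=\{\gamma/(24\ell)\}^{\ell-1}$. Then there are bounds as in (a) and (b), not depending on $Q$, which hold for each $Q$ with probability at least $1-(1-p_*)^N$.*

By part (c), the number of M-estimates needed for a given success probability depends on $\ell$ and $\gamma$ only.

### 2.2 *Finite samples and computation.*

A sample of size $n\ge q$ is in *general position* if any $q$ of its points are linearly independent. Its empirical distribution then has $\kappa=q/n$, and (4) becomes

$$n\ge12\,\ell\,(3q)^\ell/\gamma. \tag{6}$$

At a sample, (3) is a finite sum involving at most $1+n+\dots+n^{\ell-1}$ weighted M-estimates. These can be computed only approximately. The next theorem shows that neither equivariance nor the breakdown bounds are lost by this. Polynomial time always refers to the total binary length of rational input data, with both $n$ and $q$ variable.

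**Theorem 6** *Fix $\ell\ge1$ and a rational $\gamma\in(0,1/2)$. There is a deterministic polynomial time algorithm which computes from each rational sample $\boldsymbol{Z}$ a positive semidefinite matrix $\widehat\Omega(\boldsymbol{Z})$ with the following properties. Write $\widehat\Sigma:=\widehat\Omega^{-1}$.*

*(a) $\widehat\Omega(A\boldsymbol{Z})=A^{-\top}\widehat\Omega(\boldsymbol{Z})A^{-1}$ for all nonsingular rational $A$.*

*(b) Let $\boldsymbol{X}$ be in general position and satisfy (6), and let $1\le r<q$. Then $\lambda_r(\widehat\Sigma(\boldsymbol{Z}))$ and $1/\lambda_q(\widehat\Sigma(\boldsymbol{Z}))$ are bounded over all $\boldsymbol{Z}$ obtained by replacing at most $(\beta_{\ell,r}-\gamma)n$ points of $\boldsymbol{X}$.*

*(c) Over any family of such $\boldsymbol{Z}$ whose empirical distributions satisfy (5), $\lambda_1(\widehat\Sigma(\boldsymbol{Z}))$ is bounded as well.*

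The algorithm does not depend on $r$. Condition (5) holds, for instance, if the observations are nonzero and the Gram determinants of any $r$ of their directions are bounded away from zero.

Given $\epsilon<1/2$ and $0<\rho\le1/2$, take $r=\lceil\rho q\rceil$, $\ell=\lceil\rho^{-1}\log2\rceil$ and $\gamma\le1/2-\epsilon$. Then $\beta_{\ell,r}=1/2$ in every dimension. Under the assumptions of part (b), a fraction $\epsilon$ of arbitrary outliers makes fewer than $\rho q$ eigenvalues explode. Under (5) it makes none explode.

## 3 Simultaneous location and scatter

An unknown center can be handled by the device of Kent & Tyler (1991). For $\boldsymbol{x}\sim Q$, let $Q^+$ be the distribution of $(\boldsymbol{x}^\top,1)^\top$ on $\mathbb{R}^{q+1}$. If $\Omega_\ell(Q^+)$ is positive definite, define $\mu_\ell(Q)$ and $\Sigma^*_\ell(Q)$ by completing the square:

$$(x^\top,1)\,\Omega_\ell(Q^+)\,(x^\top,1)^\top=(x-\mu_\ell)^\top(\Sigma_\ell^*)^{-1}(x-\mu_\ell)+\text{const}.$$

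This pair is affine equivariant. Its first stage is the multivariate t M-functional with one degree of freedom, up to scale. The distribution $P^+$ is smooth exactly when $P$ gives no mass to affine hyperplanes. For samples, general position now means that no $q+1$ points lie on an affine hyperplane.

**Corollary 7** *Let $1\le r\le q$, and let the hypotheses of Theorem 5 hold for $P^+$, with $q+1$ in place of $q$.*

*(a) On $\mathcal{T}(P,\epsilon)$, the quantities $\lambda_r(\Sigma_\ell^*)$ and $1/\lambda_q(\Sigma_\ell^*)$ are bounded. So is the distance of $\mu_\ell$ from the span of the $r-1$ leading eigenvectors of $\Sigma_\ell^*$.*

*(b) On any subfamily whose distributions $Q^+$ satisfy the condition of Theorem 5.b, $\|\mu_\ell\|$ and $\lambda_1(\Sigma_\ell^*)$ are bounded as well.*

*The corresponding statements hold for the affine equivariant polynomial time estimate obtained from Theorem 6.*

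Since $r/(q+1)\ge\rho/2$ for $r\ge\rho q$, here $\lceil2\rho^{-1}\log2\rceil$ stages suffice to reach the level $1/2$.

## 4 Robust subspace recovery

Let $x_1,\dots,x_n$ be nonzero rational vectors, and let $V\in\mathcal{V}$ be an unknown subspace of unknown dimension $d$. The points in $V$ are called inliers, and the others outliers. We say that the points are *otherwise in general position* if

$$\text{any set of at most }q\text{ points with at most }d\text{ inliers is linearly independent.} \tag{7}$$

For samples spanning $\mathbb{R}^q$, this is Condition 2.1 of Hardt & Moitra (2013).

**Theorem 8** *Fix an integer $\ell\ge1$.*

*(a) There is a deterministic polynomial time algorithm which returns $V$ whenever (7) holds, $n>q^\ell$, and the fraction of inliers exceeds $(d/q)^\ell$.*

*(b) Fix also rational $\theta,\gamma\in(0,1)$. Suppose that any $d$ inliers are linearly independent, that the fraction of inliers is at least $\theta^\ell+\gamma$, and that $n\ge(8\ell/\gamma)^{\ell+1}q^\ell$. The outliers may be arbitrary. Then a deterministic polynomial time algorithm returns a list of subspaces, one of which contains $V$ and has dimension less than $d/\theta$.*

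For $\ell=1$, part (a) is the recovery theorem of Hardt & Moitra. With larger $\ell$, it handles any fixed positive fraction of inliers and any ratio $d/q$ bounded away from one.

Bhaskara et al. (2019) reach the same thresholds by showing that the tensor powers $x_i^{\otimes\ell}$ of randomly perturbed points have no unexpected linear dependencies. That property does not follow from (7). For example, points on the moment curve are in general position, yet their tensor powers span at most $\ell(q-1)+1$ dimensions.

Part (b) approximates the dimension to within any fixed factor greater than one. If there are more than $n/2+q$ inliers, every subspace containing more than half of the sample contains $V$. One may then intersect the listed subspaces with this property and obtain a single answer.

### 4.1 *Limitations.*

Under the small-set expansion hypothesis, condition (7) cannot simply be dropped from Theorem 8.a. The hard instances of Hardt & Moitra remain hard when every point is repeated equally often, and repetition makes $n>q^\ell$.

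The sample sizes required here are large, because each tilt may concentrate the weights by a factor $q$. We do not know whether the exponent of $q$ must grow with $\ell$, and we claim no improvement for samples of size proportional to $q$. The bounds on the eigenvalues depend on $P$ and $q$, and no attempt has been made to optimize them.

Finally, the results do not give ordinary breakdown point $1/2$ in polynomial time. For $r=1$, Theorem 3 gives at most $\ell/q$. A bounded number of stages reaches $1/2$ only when $r$ is proportional to $q$.

## Appendix

**Lemma 9** *Trimming ends after finitely many rounds. The deleted subspaces belong to $\mathcal{V}$, and the sum of their dimensions is less than $2q$.*

**Proof of Lemma 9.** Densest subspaces exist because $V\mapsto R(V)$ is upper semicontinuous on each Grassmannian. Let $\vartheta\ge R(\mathbb{R}^q)/q$ be the maximal ratio. If $V$ and $W$ are densest, then

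$$R(V+W)+R(V\cap W)\ge R(V)+R(W)=\vartheta\dim(V+W)+\vartheta\dim(V\cap W).$$

Hence $V\cap W$ is either $\{0\}$ or densest. Distinct minimal densest subspaces therefore meet only in the origin, which has no mass. They are proper whenever some densest subspace is proper.

If the subspaces deleted in one round have total dimension $D$, that round removes at least the fraction $D/q$ of the remaining mass. Thus $1\le D\le q$. The mass exceeds $1/2$ at the start of every round, so the values of $D$ in all preceding rounds add up to less than $q\log2$. Both claims follow. $\square$

We also note that $\Gamma_j$ is a measurable function of the pivots. Any finite measure is a countable sum of measures, each carried by a subspace and vanishing on the proper subspaces of it. For $R\ll Q$, every densest subspace is a finite sum of the subspaces occurring in this decomposition of $Q$. Trimming thus involves only countably many comparisons of measurable functions, and Proposition 1 covers the remaining step.

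**Proof of Theorem 5.** Put

$$\theta:=1-r/q,\qquad\eta:=\gamma/(12\ell),\qquad\Lambda:=3(3q)^{\ell-1}.$$

Condition (4) says that $\Lambda\kappa(P)\le\eta$. Every hyperplane through the origin has $P$-measure at most $\kappa(P)$. By compactness of the sphere and Fatou's lemma, there is a $\delta>0$ such that

$$P\{x:|v^\top x|\le\delta\|x\|\}\le2\eta/\Lambda\quad\text{for all unit vectors }v. \tag{8}$$

Fix $Q\in\mathcal{T}(P,\epsilon)$. Let $g_j$ and $f_j$ be the densities with respect to $Q$ of the distribution at stage $j$, before and after trimming. Thus $g_0=1$, $Q_j=f_jQ$ and $g_{j+1}=K_{M_j}(\cdot,\boldsymbol{p}_j)f_j$.

For use in Theorem 6, we allow two kinds of error throughout this proof.

(E1) After trimming, the density may be changed by at most $\eta$ at each point, provided that it remains a probability density vanishing at the origin. Then $f_j$ denotes the changed density, and $M_j$ solves (1) for $Q_j=f_jQ$.

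(E2) The two sides of (2) may differ by at most $\eta$.

Successful trimming increases a density by at most a factor $2$. Hence $\sup f_j\le3\sup g_j$ and $\sup g_{j+1}\le q\sup f_j$. It follows that

$$f_j\le\Lambda\quad\text{and}\quad g_j\le\Lambda\qquad\text{for }j\le\ell-1. \tag{9}$$

Let $\mu:=P\wedge Q$, which has mass at least $1-\epsilon$. The proportions of good data before and after trimming are

$$b_j:=\int g_j\,d\mu,\qquad a_j:=\int f_j\,d\mu.$$

*Step 1: the scale.* There are constants $0<c\le C<\infty$, independent of $Q$ and the pivots, such that

$$c\le\lambda_1(\Gamma_j)\le C\quad\text{whenever }\Gamma_j\ne0. \tag{10}$$

Of the conditions on $\epsilon$, this step uses only $\epsilon\le1/2-12\eta$. Put $\lambda:=\lambda_1(\Gamma_j)$. Then

$$1/2-\eta\le E_Q\,\chi(\boldsymbol{x}^\top\Gamma_j\boldsymbol{x})\le\epsilon+E_P\,\chi(\lambda\|\boldsymbol{x}\|^2).$$

The last expectation tends to zero as $\lambda\to0$, which gives the lower bound. Applying (8) to a leading eigenvector of $\Gamma_j$ yields

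$$1/2-\eta\le E_Q\big(1-\chi(\boldsymbol{x}^\top\Gamma_j\boldsymbol{x})\big)\le\epsilon+2\eta+E_P\Big(\frac{1\{\boldsymbol{x}\ne0\}}{1+\lambda\delta^2\|\boldsymbol{x}\|^2}\Big).$$

The last expectation tends to zero as $\lambda\to\infty$, which gives the upper bound.

*Step 2: trimming.* By (9), the measure $g_j\mu$ gives mass at most $\eta\dim(V)/q$ to each $V\in\mathcal{V}$, and at most $\eta/q$ to the origin. By Lemma 9, trimming deletes at most $3\eta$ of this measure. Therefore, if $b_j>1/2+3\eta$, trimming succeeds. Renormalization can only increase the mass, and (E1) costs at most $\eta$. Hence in this case

$$a_j\ge b_j-4\eta. \tag{11}$$

*Step 3: tilting.* Put $T:=1/(\eta\delta^2)$, and call $M_j$ *good* if $\lambda_r(M_j)\le T\lambda_q(M_j)$. Suppose that $a_j\ge1/2$ and that $M_j$ is not good. Let $G$ project onto eigenvectors belonging to the $q-r$ smallest eigenvalues of $M_j$, and let $v$ be a unit eigenvector for the smallest one. If $|v^\top x|>\delta\|x\|$, then

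$$\|(I-G)u_{M_j}(x)\|^2\le\frac{\|x\|^2/\lambda_r(M_j)}{(v^\top x)^2/\lambda_q(M_j)}\le\eta.$$

Let $\nu:=f_j\mu\le Q_j$. By (8) and (9), the remaining points $x$ have $\nu$-measure at most $2\eta$. Thus $\int\|Gu_{M_j}\|^2d\nu\ge a_j-3\eta$, and the first inequality of Proposition 2 gives

$$a_j-3\eta\le\theta. \tag{12}$$

As a function of the pivot $p$, we have $b_{j+1}=\int K_{M_j}(x,p)\,\nu(dx)\in[0,1]$. By the second inequality of Proposition 2, its mean under $\nu/a_j$ is at least

$$\frac{(a_j-3\eta)^2}{a_j\theta}\ge\frac{a_j-6\eta}{\theta}.$$

A variable in $[0,1]$ is at least its mean minus $\eta$ with probability at least $\eta$. The pivot has distribution $Q_j\ge\nu$, and $a_j\ge1/2$. So, with conditional probability at least $\eta/2$,

$$b_{j+1}\ge(a_j-7\eta)/\theta. \tag{13}$$

*Step 4: a good matrix occurs.* Say that a run is *on course* at stage $j$ if

$$b_j\ge\theta^{-j}(1-\epsilon-11j\eta).$$

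Every run is on course at stage $0$. By assumption, $1-\epsilon\ge\max(1/2,\theta^\ell)+12\ell\eta$. Hence a run on course at a stage $j\le\ell-1$ satisfies

$$b_j\ge\max(1/2,\theta^{\ell-j})+12\eta.$$

By Step 2, trimming then succeeds and $a_j\ge\max(1/2,\theta^{\ell-j})+8\eta$.

If $j=\ell-1$, this contradicts (12), so $M_j$ must be good. If $j<\ell-1$, then either $M_j$ is good or, by (11) and (13), the run is on course at stage $j+1$ with conditional probability at least $\eta/2$. Altogether, one of $M_0,\dots,M_{\ell-1}$ is good with probability at least $(\eta/2)^{\ell-1}=p_*$.

*Step 5: part (a).* The first trimming succeeds, so $\Gamma_0$ is positive definite. By (10), $\Omega_\ell(Q)$ exists, is positive definite, and has largest eigenvalue at most $C$.

Let $s_r(\cdot)$ denote the sum of the $r$ smallest eigenvalues of a symmetric matrix. It is a minimum of linear functions, hence concave. If $M_j$ is good, then $\lambda_{q-r+1}(\Gamma_j)\ge c/T$ by (10). Jensen's inequality now gives

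$$r\,\lambda_{q-r+1}(\Omega_\ell(Q))\ge s_r(\Omega_\ell(Q))\ge\frac1\ell\sum_{j=0}^{\ell-1}E\,s_r(\Gamma_j)\ge\frac{p_*c}{\ell\,T}.$$

This is the required bound for $\lambda_r(\Sigma_\ell(Q))$.

*Step 6: parts (b) and (c).* Consider all solutions $M$ of (1) for distributions $fQ$ with $Q\in\mathcal{Q}$, $f\le\Lambda$ and $f(0)=0$. We claim that $\lambda_1(M)/\lambda_r(M)$ is bounded by some constant $T'$.

Otherwise there are an index $k<r$ and a sequence of triples $(Q,f,M)$ along which $\lambda_k(M)/\lambda_{k+1}(M)\to\infty$. Let $G$ project onto the $k$ leading eigenvectors of $M$. Passing to a subsequence, assume that the range of $G$ converges to a subspace $V$ and that $\Pi Q\to\widetilde Q$. Fix $\delta'>0$. If $\|(I-G)x\|>\delta'\|x\|$, then

$$\|Gu_M(x)\|^2\le\frac{\lambda_{k+1}(M)}{\delta'^2\,\lambda_k(M)}\to0.$$

By (1), it follows that

$$k/q=\int\|Gu_M\|^2f\,dQ\le\Lambda\,\Pi Q\{x:\|(I-G)x\|\le\delta'\}+o(1).$$

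Apply the portmanteau theorem and then let $\delta'\downarrow0$. This gives $\widetilde Q(V)\ge k/(q\Lambda)=(3q)^{-\ell}k$, contrary to (5).

Thus a good $M_j$ has $\lambda_q(\Gamma_j)\ge c/(TT')$, and (b) follows from Step 4. For (c), at least one of the $N$ runs contains a good matrix with the stated probability. On that event the same bounds hold with $1/N$ in place of $p_*$. $\square$

**Proof of Theorem 3.** Since $\kappa(P)=0$, the lower bound in (a) follows from Theorem 5.a. For $H\in\mathcal{H}_r$, any limit of distributions $\Pi Q$ is a mixture of $\Pi P$ and a limit of distributions $\Pi H$. It vanishes on subspaces of dimension less than $r$, so Theorem 5.b gives the lower bound in (b).

For the upper bounds, we make $\lambda_r(\Sigma_\ell)$ diverge along two sequences $(H_k)$, each of which is a family of type $\mathcal{H}_r$. All distributions below are smooth, so trimming has no effect.

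First let $\epsilon>1/2$, and let $H_k$ be the distribution of $k\boldsymbol{x}$ with $\boldsymbol{x}\sim P$. Then $\Pi H_k=\Pi P$. Equation (2) implies

$$\epsilon\inf_{\|v\|=1}E_P\,\chi\big(k^2\lambda_1(\Gamma_j)(v^\top\boldsymbol{x})^2\big)\le1/2.$$

By smoothness and Dini's theorem, $\inf_vE_P\,\chi(s(v^\top\boldsymbol{x})^2)\to1$ as $s\to\infty$. Hence $k^2\lambda_1(\Gamma_j)$ is uniformly bounded, and $\Omega_\ell\to0$.

Next let $1-\theta^\ell<\epsilon<1/2$, where $\theta=1-r/q$. Write points as $(y,z)\in\mathbb{R}^r\times\mathbb{R}^{q-r}$. Let $\xi=(U,y,z)$ have distribution $\pi\otimes P$, where

$$\pi:=(1-\epsilon)\delta_0+\epsilon\,\mathrm{Unif}(0,1].$$

Let $Q^k$ be the distribution of $x_k(\xi):=(e^{kU}y,z)$. Then $Q^k=(1-\epsilon)P+\epsilon H_k$ with smooth $H_k$. Moreover, $\Pi H_k$ converges to the distribution of $(y,0)/\|y\|$, which vanishes on subspaces of dimension less than $r$.

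We show that the upper left $r\times r$ block of $\Omega_\ell(Q^k)$ tends to zero. The matrices $\Gamma_j$ are uniformly bounded by (10), and the joint density of the pivots with respect to a power of $Q^k$ is bounded uniformly in $k$. By dominated convergence, it suffices to use pivots $x_k(\xi_0),x_k(\xi_1),\dots$ for almost every fixed choice of $\xi_0,\xi_1,\dots$, and to show that the corresponding block of each $\Gamma_j$ tends to zero. For this we may pass to subsequences.

We prove by induction that, for $j\le\ell-1$, the density $f_j(x_k(\xi))$ converges almost everywhere to a function

$$\frac{1\{U\in J_j\}}{\pi(J_j)}\,h_j(y,z),\qquad\text{where}\quad\pi(\{0\}\mid J_j)\le(1-\epsilon)\theta^{-j}<\theta. \tag{14}$$

Here $J_j$ is an interval and $h_j$ is a probability density with respect to $P$. For $j=0$, take $J_0=[0,1]$ and $h_0=1$.

Assume (14). Split $M_j^{-1/2}=(B_k,C_k)$ into its first $r$ and last $q-r$ columns. Along a subsequence,

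$$B_k/\|B_k\|\to B,\qquad C_k/\|C_k\|\to C,\qquad k^{-1}\log(\|C_k\|/\|B_k\|)\to t\in[-\infty,\infty].$$

By smoothness, $By\ne0$ and $Cz\ne0$ almost surely. Thus $u_{M_j}(x_k(\xi))$ converges almost everywhere to $By/\|By\|$ on $\{U>t\}$, and to $Cz/\|Cz\|$ on $\{U<t\}$.

Let $S_+$ and $S_-$ be the limits of the contributions of these two events to the left side of (1). Both are bounded above by $I$, and their ranges lie in those of $B$ and $C$ respectively. Taking traces gives

$$\pi(U>t\mid J_j)\le\frac{\operatorname{rank}(B)}q\le1-\theta,\qquad\pi(U<t\mid J_j)\le\frac{\operatorname{rank}(C)}q\le\theta.$$

By (14), $\pi(U>0\mid J_j)>1-\theta$, so $t>0$. Hence $\|B_k\|/\|C_k\|\to0$, and by (10) the upper left block of $\Gamma_j$ tends to zero.

Since $\pi$ has no atom at $t$, all four inequalities in the last display are equalities. Therefore $B$ and $C$ have full column rank, and $S_+$ and $S_-$ are complementary orthogonal projections onto their ranges. Also, $t$ is the unique $\theta$-quantile of $\pi(\cdot\mid J_j)$.

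Suppose that the $U$-coordinate of $\xi_j$ differs from $t$ and that its other two components are nonzero. As the two ranges are orthogonal, the tilting density converges either to $1\{U>t\}$ times a function of $y$, or to $1\{U<t\}$ times a function of $z$. The next limit density thus has the form (14), with $J_{j+1}$ the part of $J_j$ above or below $t$. The conditional mass at $0$ becomes $0$ or is divided by $\theta$, as required.

All intervals arise by successive splitting at $\theta$-quantiles. So only finitely many values $t$ can occur, whatever the subsequence, and the excluded choices of $\xi_j$ form a null set. This completes the induction, and $\lambda_r(\Sigma_\ell(Q^k))\to\infty$. $\square$

**Proof of Proposition 4.** Let $Q^k\to P$ weakly, and consider pivots converging to nonzero limits. Along any sequence of distributions with a smooth limit, the largest mass of a proper subspace tends to zero; see Lemma 12 of Dümbgen & Tyler (2005). Trimming then eventually deletes only the origin, whose mass tends to zero.

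Proposition 1 and induction on $j$ now show that $Q_j$ and $M_j$ converge to their counterparts for $P$. Indeed, convergence of $M_j$ and of the pivot makes the bounded tilting densities converge uniformly, and tilts of smooth distributions are smooth. The matrices $\Gamma_j$ converge too, because the left side of (2) is strictly increasing in the multiple of $M_j^{-1}$.

For a suitable $s$ and all large $k$, we have $\inf_vE_{Q^k}\chi(s(v^\top\boldsymbol{x})^2)>1/2$. Hence $\lambda_1(\Gamma_j)\le s$ for all pivots. Integrating out the pivots from last to first, with the extended continuous mapping theorem, gives $\Omega_\ell(Q^k)\to\Omega_\ell(P)\in\mathbb{M}^+$.

The second assertion follows from equivariance, since only multiples of $I$ are invariant under all orthogonal maps. $\square$

The next lemma collects the computational tools. Both parts are essentially known; compare Barthe (1998) and Hardt & Moitra (2013).

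**Lemma 10** *Let $Q=\sum_{i=1}^nw_i\delta_{x_i}$ be a distribution with nonzero rational points and positive rational weights.*

*(a) The minimal densest subspaces of $Q$ can be found in polynomial time.*

*(b) Suppose $Q$ is stable, and let $\tau>0$. In time polynomial in the input length and $1/\tau$, one can find positive rational probabilities $w_i'$ with $|w_i'-w_i|\le\tau$, and a rational $M\in\mathbb{M}^+$ which solves (1) exactly for $\sum_iw_i'\delta_{x_i}$.*

**Proof of Lemma 10.** For an index set $J$, let $w(J)$ be its weight and $\operatorname{rk}(J)$ the rank of its points. For rational $t\ge0$, the function $t\operatorname{rk}(J)-w(J)$ is submodular. It can therefore be minimized in polynomial time, also with prescribed indices included or excluded (Grötschel, Lovász & Schrijver, 1981).

The minimum is negative exactly when $t$ is less than $\vartheta:=\max_{J\ne\emptyset}w(J)/\operatorname{rk}(J)$. Since $\vartheta$ is a rational number of polynomial length, bisection finds it. For each $i$, compute the smallest minimizer of $\vartheta\operatorname{rk}(J)-w(J)$ among sets containing $i$. The minimizers with value zero span densest subspaces, and every minimal densest subspace is among these spans. This proves (a).

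For (b), let $t\in\mathbb{R}^n$ and define

$$M(t):=\sum_ie^{t_i}x_ix_i^\top,\qquad w_i(t):=\frac{e^{t_i}x_i^\top M(t)^{-1}x_i}{q},\qquad F(t):=\log\det M(t)-q\sum_iw_it_i.$$

The $w_i(t)$ sum to one, and substitution shows that $M(t)$ solves (1) for these weights. Further, $\partial_iF=q(w_i(t)-w_i)$. The Hessian of $F$ is $\operatorname{diag}(L_{ii})-(L_{ik}^2)_{i,k}$, where $L$ is the orthogonal projection matrix with entries $L_{ik}=e^{(t_i+t_k)/2}x_i^\top M(t)^{-1}x_k$. So the Hessian lies between $0$ and $I$.

Stability gives $qw(J)\le\operatorname{rk}(J)$ for all $J$. By Edmonds (1970), the vector $qw$ is then a convex combination of indicator vectors of bases. The Cauchy–Binet formula therefore bounds $F$ below by the smallest value of $\log\det(x_i:i\in J)^2$ over bases $J$. Hence $F(0)-\inf F$ is bounded by a polynomial in the input length.

Start at $t=0$, and compute a rational vector $g$ with $\|g-\nabla F(t)\|\le\tau/4$. If $\|g\|>\tau$, replace $t$ by $t-g$ and repeat. Each step lowers $F$ by at least $\|g\|^2/4$. So the procedure stops after polynomially many steps, and $t$ remains polynomially bounded. At the end, $|w_i(t)-w_i|\le5\tau/(4q)$. Since $\nabla F$ is Lipschitz, rounding the $e^{t_i}$ to sufficiently close rationals proves (b). $\square$

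**Proof of Theorem 6.** If $\boldsymbol{Z}$ does not span $\mathbb{R}^q$, return $0$. Otherwise express the data in the basis obtained by scanning the sample and keeping each point that is independent of its predecessors. Compute in these coordinates and transform the result back. The coordinates are the same for $\boldsymbol{Z}$ and $A\boldsymbol{Z}$, which gives (a).

In these coordinates, evaluate (3) by enumerating all sequences of pivots. Trimming is done exactly by Lemma 10.a. Equation (1) is solved by Lemma 10.b with $\tau=\eta/n$, after merging repeated points, where $\eta=\gamma/(12\ell)$. This causes an error of type (E1). Equation (2) is solved by bisection up to an error of type (E2). Tilting is an exact rational operation.

As $\ell$ is fixed, the total time is polynomial. Both types of error are independent of the coordinates. Thus the proof of Theorem 5 applies with $P$ the empirical distribution of $\boldsymbol{X}$, and it gives (b) and (c). $\square$

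**Proof of Corollary 7.** The matrix $(\Sigma_\ell^*)^{-1}$ is the upper left $q\times q$ block of $\Omega:=\Omega_\ell(Q^+)$. By interlacing,

$$1/\lambda_q(\Sigma_\ell^*)\le\lambda_1(\Omega),\qquad1/\lambda_r(\Sigma_\ell^*)\ge\lambda_{q+2-r}(\Omega).$$

The constant in the completed square is positive. Setting $x=0$ therefore gives $\mu_\ell^\top(\Sigma_\ell^*)^{-1}\mu_\ell\le\lambda_1(\Omega)$. Part (a) now follows from Theorem 5.a. Under the condition in (b), all eigenvalues of $\Omega$ are bounded away from zero, and hence so are those of its block. The same argument applies to $\widehat\Omega$. $\square$

**Proof of Theorem 8.** Both algorithms explore a tree of probability weights on the sample, with levels $0,\dots,\ell-1$ and uniform weights at the root. Points of weight zero are ignored. We write $a_j$ for the total weight of the inliers at a node on level $j$.

*Part (a).* At each node, compute the minimal densest subspaces. If one of them is proper, return it. Otherwise the weights are stable. In that case, unless the node is on the last level, apply Lemma 10.b with $\tau=1/(\ell n^3)$ and take as children the tilts at all points of positive weight. This takes polynomial time.

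On level $j$, each weight is at most $q^j(1/n+j\tau)$. Since $q^\ell\le n-1$, all weights at all nodes are less than $1/q$.

We first show that a proper densest subspace $W$ must equal $V$. Its weight is at least $\dim(W)/q$, so it contains more than $\dim(W)$ points. By (7), it then contains more than $d$ inliers, whence $W\supseteq V$. Again by (7), it contains at most $\dim(W)-d$ outliers. If $W\ne V$, these have total weight less than $(\dim(W)-d)/q$. Then $V$ is strictly denser than $W$, a contradiction.

It remains to show that something is returned. Apply Proposition 2 with $\nu$ the weight on the inliers and $G$ the projection onto $M^{-1/2}V$. It shows that each node with children has a child for which

$$a_{j+1}\ge(q/d)(a_j-n\tau).$$

The difference $a_0-(d/q)^\ell$ is positive, hence at least $1/(nq^\ell)>\ell n\tau$. Unless the algorithm stops earlier, some node therefore has

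$$a_{\ell-1}\ge(q/d)^{\ell-1}(a_0-\ell n\tau)>d/q.$$

At this node there is a proper densest subspace.

*Part (b).* Put $\eta:=\gamma/(4\ell)$. At a node with weights $w$, remove the points of a minimal densest subspace for the remaining weights, and repeat until the remaining weight is less than $\eta$. This gives disjoint pieces $J_1,J_2,\dots$ with spans $W_1,W_2,\dots$. Add all these spans to the list.

By minimality, the normalized weights on $J_t$ are stable within $W_t$. Apply Lemma 10.b within $W_t$, with $\tau=\eta/n$; in dimension one no adjustment is needed. The children of the node are the tilts of each piece, within its span, at each of its points. Again the time is polynomial.

By construction, $w(J_t)\ge\eta\dim(W_t)/q$, and so $\sum_t\dim(W_t)\le q/\eta$. Normalizing a piece multiplies its weights by at most $q/(\eta\dim(W_t))$. The adjustment at most doubles the largest weight, and tilting multiplies weights by at most $\dim(W_t)$. By the assumption on $n$, the weights on each level $j\le\ell-1$ thus satisfy

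$$\max_iw_i\le(2q/\eta)^j/n\le\eta^2/q.$$

If $W_t$ does not contain $V$, the inliers in $W_t$ are linearly independent, so there are at most $\dim(W_t)$ of them. All such pieces together carry inlier weight at most $\eta$. Consequently, whenever $a_j>2\eta$, some piece has span $W\supseteq V$ and inlier proportion at least $a_j-2\eta$.

Suppose that the list contains no subspace of the required kind. Then $\dim(W)\ge d/\theta$. Proposition 2, applied within $W$, yields a tilt of this piece with

$$a_{j+1}\ge(a_j-3\eta)/\theta.$$

Starting from $a_0\ge\theta^\ell+4\ell\eta$, we obtain inductively $a_j\ge\theta^{-j}(a_0-3j\eta)$, which exceeds $3\eta$ for $j<\ell$. A tilt of a piece on the last level would then have inlier weight

$$a_\ell\ge\theta^{-\ell}(\theta^\ell+\ell\eta)>1,$$

which is impossible. $\square$
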